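# The Limits of Tuning Frequency Bias by Reweighting the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With uniform data on $\mathbb S^{d-1}$, a wide ReLU neural network (NN) needs time of order $\ell^d$ to learn frequency $\ell$. Yu, Yang and Townsend extended this law to nonuniform data that are weighted by an accurate quadrature rule. We determine what survives, in the Neural Tangent Kernel (NTK) model, for arbitrary data and arbitrary positive weights. The ordering of the convergence rates does not survive: any prescribed frequency can converge arbitrarily many times faster than all lower ones. The area under the loss curve, averaged over the harmonics of one degree, is far more rigid. For $d\ge3$, we compute it for every probability measure, up to constants that depend only on $d$. By this measure, no choice of data or weights can reverse or amplify frequency biasing by more than a constant factor. The power laws $\ell^\gamma$ that can occur are exactly those with $\gamma=0$ or $1<\gamma\le d$.

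## 1 Introduction

Overparameterized NNs tend to fit the slowly varying part of a target before its oscillatory part (Rahaman et al., 2019). For uniform data, the NTK (Jacot et al., 2018) explains this frequency biasing: its eigenfunctions are spherical harmonics, and its eigenvalues decay with the degree (Basri et al., 2019; Cao et al., 2021). Realistic data are clustered, often lie near sets of low dimension, and are frequently reweighted. This paper asks how much the data and the weights can change the bias.

A 2-layer ReLU NN $\mathcal N$ is trained on a target $g$ by gradient descent on the loss
$$
\Phi=\frac12\int_{\mathbb S^{d-1}}|g(x)-\mathcal N(x)|^2\,d\mu(x), \tag{1}
$$
where $\mu$ is a probability measure. A weighted training set corresponds to $\mu=\sum_{i=1}^n c_i\delta_{x_i}$, and the mean-squared error to $c_i=1/n$. In the NTK model, the residual after $k$ steps of size $\eta$ is
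$$
(I-2\eta\mathcal L_\mu)^kg,\qquad (\mathcal L_\mu z)(x)=\int K(x,y)z(y)\,d\mu(y). \tag{2}
$$

For general $\mu$, training can be described through the eigenfunctions of $\mathcal L_\mu$ (Arora et al., 2019; Bowman & Montúfar, 2022), but these have no explicit relation to frequency. Basri et al. (2020) analyzed them for piecewise constant densities on the circle. Yu et al. (2023) avoided them by choosing the $c_i$ to be quadrature weights, which recovers the uniform convergence rates up to quadrature errors. They note that the mean-squared error carries no such guarantee, and they assume that a good quadrature rule exists. They also show that a Sobolev loss can amplify, dampen, counterbalance or reverse the bias. Geifman et al. (2023) obtain related control by preconditioning. More recently, Wang & Gu (2026) gave sufficient spectral conditions for one frequency to be learned before another in a linear model. We know of no earlier comparison of frequencies that holds uniformly over all data distributions.

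We make no assumption on $\mu$. We study the area under the loss curve, which has a variational description that can be estimated from the geometry of $\mu$ alone. Our formula uses a critical radius of the kind introduced for Schrödinger operators by Fefferman and Phong (Fefferman, 1983) and Shen (1995). The upper bound is an adaptive approximation in the spirit of Birman & Solomyak (1967). The main work is the matching lower bound, which must rule out every data set on which a high frequency could pass for a low one.

**Contributions.**

(1) The ordering of convergence rates in Yu et al. (2023, Thm. 2) cannot be extended to general weights. Theorem 1 reverses it by an arbitrarily large factor.

(2) Frequency biasing nevertheless holds for all data when $d\ge3$. Theorem 2 gives a two-sided formula for the area under the loss curve. Theorem 3 shows that the ratio of these areas for degrees $L\ge\ell$ always lies between constant multiples of $1$ and $(L/\ell)^d$.

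(3) Theorem 4 identifies every power law that the data can produce. It follows that sample weights cannot imitate the amplification or the reversal obtained from Sobolev losses.

## 2 Preliminaries and notation

We assume $d\ge3$ unless stated otherwise and write $\mathbb S=\mathbb S^{d-1}$. We denote its area by $A_d$, the **geodesic** distance by $|x-y|$, and open balls by $B(x,r)$. The constants in $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise.

Let $\{Y_{\ell,p}\}_{p\le N(d,\ell)}$ be an orthonormal basis of the spherical harmonics of degree $\ell$, and let $\Pi_L$ be the span of those of degree at most $L$. The Sobolev norm is $\|f\|_{H^s}^2=\sum_{\ell,p}(1+\ell)^{2s}|\hat f_{\ell,p}|^2$. The NTK and its eigenvalues with respect to surface measure are
$$
K(x,y)=\frac{(1+x^\top y)(\pi-\arccos x^\top y)}{4\pi},\qquad \lambda_\ell\asymp(1+\ell)^{-d}\quad(\ell\ge0); \tag{3}
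$$
see Basri et al. (2019) and Bietti & Bach (2021, Thm. 1). The operator $\mathcal L_\mu$ is positive semidefinite on $L^2(\mu)$ and has trace $1/2$. We take $0<\eta\le1$.

A *random harmonic* of degree $\ell$ is
$$
g_\ell=\sqrt{A_d/N(d,\ell)}\,\sum_p\xi_pY_{\ell,p},
$$
where the $\xi_p$ are independent standard Gaussians. By the addition formula, $\mathbb E\,g_\ell(x)g_\ell(y)=P_{\ell,d}(x^\top y)$, where $P_{\ell,d}$ is the ultraspherical polynomial with $P_{\ell,d}(1)=1$. The loss at frequency $\ell$ is
$$
R_\ell(k)=\mathbb E\,\|(I-2\eta\mathcal L_\mu)^kg_\ell\|_{L^2(\mu)}^2 .
$$
Equivalently, it is the average loss over the targets $\sqrt{A_d}\,Y_{\ell,p}$. We have $R_\ell(0)=1$ for every $\mu$. A target $\sum_\ell a_\ell g_\ell$ with independent components has expected loss exactly $\sum_\ell a_\ell^2R_\ell(k)$.

For a time $t=\eta k$, the area under the loss curve is
$$
T_g(t)=\eta\sum_{j<k}\|(I-2\eta\mathcal L_\mu)^jg\|^2_{L^2(\mu)},\qquad T_\ell(t)=\mathbb E\,T_{g_\ell}(t)=\eta\sum_{j<k}R_\ell(j).
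$$
Since $R_\ell(j)$ is the fraction of the loss that remains after $j$ steps, $T_\ell(t)$ is a mean learning time truncated at $t$. For uniform data, $T_\ell(t)\asymp\min\{t,(1+\ell)^d\}$.

Our results concern the model (2). They transfer to finite-width NNs through Yu et al. (2023, Thm. 1). For a finite weighted training set and $\eta\le1/(2n\max_ic_i)$, that theorem shows that the NN residual follows (2) to any prescribed accuracy, with any prescribed probability, over any fixed horizon. It requires a small enough initialization and a large enough width.

## 3 Convergence rates with a general data distribution

With exact integration, the degree-$\ell$ residual contracts at a rate proportional to $\lambda_\ell$. Our first result shows that no such ordering holds in general, even up to constants and even on average over the harmonics of each degree.

**Theorem 1.** *Let $L\ge1$. There is a $b=b(d,L)>0$ such that, for every sufficiently small $\epsilon>0$, some probability measure $\mu$ satisfies*
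$$
R_L(k)\le(1-b\eta)^{2k},\qquad R_\ell(k)\ge b\,\epsilon\,(1-\epsilon\eta)^{2k}\qquad(0\le\ell<L,\ k\ge0).
$$

All proofs are in the supplementary material. Here, the measure consists of a light point surrounded by a heavy ring. We tune the radius of the ring so that the slow mode created by the light point is orthogonal to every harmonic of degree $L$.

The slow mode in this example carries a loss of order $\epsilon$ for a time of order $1/\epsilon$. It therefore contributes only a bounded area, which suggests that $T_\ell$ is the better quantity to study.

## 4 Frequency biasing with a general data distribution

### 4.1 A geometric formula for the training error

Fix $\mu$, $\ell\ge1$ and $t\ge1$. Set $\delta(x,y)=\min\{1,\ell|x-y|\}$, which is the typical size of $g_\ell(x)-g_\ell(y)$. Call a ball $B$ of radius $r\le1$ *active* if
$$
t\int_{B\setminus B(z,\,1/(\ell^2r))}\delta(y,z)^2\,d\mu(y)\ \ge\ \frac1r\qquad\text{for every }z\in\mathbb S. \tag{4}
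$$
The right side is the order of the squared kernel norm of a bump of radius $r$. The left side is the loss accumulated by replacing the target with a constant on $B$, after one very tight cluster has been exempted. Define
$$
r(x)=\inf\big(\{r: B(x,r)\text{ is active}\}\cup\{1\}\big),\qquad \Psi_\ell(t)=\int_{\mathbb S}r(x)^{-d}\,dx .
$$
One can view $1/r(x)\in[1,\ell]$ as the frequency that training has resolved near $x$ by time $t$.

**Theorem 2.** *For every probability measure $\mu$, every $\ell\ge1$ and every $t=\eta k\ge1$,*
$$
T_\ell(t)\asymp\Psi_\ell(t).
$$

For the upper bound, we fit the target on each inactive ball and glue the pieces. For the lower bound, each active ball costs $1/r$, and the difficulty is to show that these costs add up. A single smooth function might serve many balls at once. We therefore arrange the balls in groups on which any fit is close to a polynomial of bounded degree. Each group has more balls than such a polynomial can serve.

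### 4.2 Comparing two frequencies

**Theorem 3.** *There are $c,C>0$, depending only on $d$, such that for every probability measure $\mu$, every $t=\eta k$ and all $1\le\ell\le L$,*
$$
c\,T_\ell(t)\ \le\ T_L(t)\ \le\ C\,(L/\ell)^d\,T_\ell(t). \tag{5}
$$
*Moreover, $T_g(t)\le C\,T_L(t)$ for every $g\in\Pi_L$ with $\|g\|_{L^\infty}\le1$.*

The first inequality says that the data cannot reverse frequency biasing. The second says that they cannot make it stronger than it is for uniform data. Up to constants, a point mass attains the first, and the uniform measure attains the second when $t\ge L^d$. There is no quadrature error in (5), and the constants do not depend on the number, separation or weights of the samples.

The theorem also controls the number of iterations needed to reach a given loss.

**Corollary 1.** *Let $k_\ell(\epsilon)=\min\{k:R_\ell(k)\le\epsilon\}$. There is a $C'=C'(d)$ such that $k_\ell(C'\epsilon)\le\lceil k_L(\epsilon)/\epsilon\rceil$ for every $\mu$, all $1\le\ell\le L$ and all $0<\epsilon<1$.*

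## 5 Tuning frequency bias with the data

Up to quadrature errors, the squared $H^s$ loss changes the learning time of frequency $\ell$ to $\ell^{d-2s}$ (Yu et al., 2023, Thm. 4). Every real exponent is thus available below the frequency cutoff of that loss. To compare, say that $\mu$ *has exponent* $\gamma$ if
$$
T_\ell(t)\asymp\min\{t,\ell^\gamma\}\qquad(\ell\ge1,\ t=\eta k\ge1),
$$
where the constants may now depend on $\mu$.

**Theorem 4.** *A probability measure with exponent $\gamma$ exists if and only if $\gamma=0$ or $1<\gamma\le d$.*

Hence the data can reproduce the learning times of the $H^s$ loss exactly when $0\le s<(d-1)/2$ or $s=d/2$. An exponent $\gamma>1$ is realized by data spread evenly over a set of dimension $\gamma-1$.

## 6 Examples and discussion

Theorem 1 shows that the area in (5) cannot be replaced by the loss at a single iteration. The other features of Theorem 3 are also necessary.

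**The circle is exceptional.** Let $d=2$, and let $\mu$ be uniform on the $2\ell$-th roots of unity. Then $g_{2\ell}$ is constant on the data, so $T_{2\ell}(t)\lesssim1$. In contrast, $g_\ell$ alternates in sign. The alternating vector has eigenvalue $(2\pi)^{-1}\sum_{j\text{ odd}}\lambda_{|j|\ell}\asymp\ell^{-2}$, so $T_\ell(t)\asymp\min\{t,\ell^2\}$. Aliasing thus reverses the bias by an unbounded factor.

**One must average over the harmonics.** Place the same points on a great circle of $\mathbb S^{d-1}$. The kernel matrix is unchanged, so the individual harmonics $\mathrm{Re}(x_1+\mathrm ix_2)^\ell$ and $\mathrm{Re}(x_1+\mathrm ix_2)^{2\ell}$ show the same reversal.

**The constant $c$ cannot be $1$.** For two orthogonal points of equal weight, the slower mode carries the fraction $(1-P_{\ell,d}(0))/2$ of the initial loss. This fraction is larger for $\ell=2$ than for $\ell=3$.

As in Yu et al. (2023, Thm. 2), the loss is measured in the norm used for training. We do not treat weights that depend on the drawn target or change during training, and we have not optimized the dependence on $d$. Theorems 2–4 use only $K(x,x)=1/2$ and the decay in (3), so they hold for every zonal kernel with these properties, with constants depending on those in (3).

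# Supplementary Material

Appendix A collects preliminary estimates, and Appendix B proves Theorem 1. Appendices C and D prove the upper and lower bounds on the training error. Appendix E deduces Theorems 2–4 and Corollary 1.

## A Preliminary estimates

### A.1 A variational description

Write $\nu=t\mu$ and
$$
J(g)=\inf_{f\in H^{d/2}}\Big(\|f\|_{H^{d/2}}^2+\int|g-f|^2\,d\nu\Big),\qquad [h]_B=\sup_{x\ne y\in B}\frac{|h(x)-h(y)|}{|x-y|^{1/2}}.
$$
The Sobolev embedding on the $(d-1)$-dimensional manifold $\mathbb S$ gives
$$
\|f\|_{L^\infty}+[f]_{\mathbb S}\lesssim\|f\|_{H^{d/2}}. \tag{6}
$$
The first lemma is a form of the familiar link between early stopping and ridge regression (see Yao et al., 2007).

**Lemma 1.** *For continuous $g$, we have $T_g(t)\asymp\langle g,t(I+t\mathcal L_\mu)^{-1}g\rangle_{L^2(\mu)}\asymp J(g)$.*

*Proof.* For $a\in[0,1]$,
$$
\tfrac18\min\{k,1/a\}\le\sum_{j<k}(1-a)^{2j}\le\min\{k,1/a\}.
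$$
The lower bound holds because the terms with $j\le1/(4a)$ are at least $1/2$. Taking $a=2\eta\lambda$ for each eigenvalue $\lambda$ of $\mathcal L_\mu$ gives the first equivalence.

Let $\iota$ be the restriction map from the reproducing kernel Hilbert space of $K$ to $L^2(\mu)$. Then $\iota\iota^*=\mathcal L_\mu$, so the middle expression equals $\inf_f(\|f\|_K^2+t\|g-\iota f\|^2_{L^2(\mu)})$. Finally, $\|f\|_K\asymp\|f\|_{H^{d/2}}$ by (3). ∎

### A.2 Increments of a random harmonic

Let $\varphi_\ell(\theta)=P_{\ell,d}(\cos\theta)$ and $\Lambda_\ell=\ell(\ell+d-2)$. We use the classical facts that $|\varphi_\ell|\le1$ and, for $\ell\geq1$,
$$
\varphi_\ell''+(d-2)\cot\theta\,\varphi_\ell'+\Lambda_\ell\varphi_\ell=0,\qquad P_{\ell,d}'=\frac{\Lambda_\ell}{d-1}P_{\ell-1,d+2},\qquad|\varphi_\ell(\theta)|\lesssim(\ell\sin\theta)^{-(d-2)/2}; \tag{7}
$$
see Szegő (1975, §4.7 and Thm. 7.32.2). Parts (ii) and (iii) below are where the lower bound needs $d\ge3$.

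**Lemma 2.** *Let $\ell\ge1$ and $X(x,y)=(g_\ell(x)-g_\ell(y))/\delta(x,y)$ for $x\ne y$.*

*(i) $\mathbb E|\nabla^jg_\ell(x)|^2\lesssim\ell^{2j}$ for $0\le j\le d$.*

*(ii) $\mathbb EX(x,y)^2\gtrsim1$ if $|x-y|\le\pi/2$.*

*(iii) Let $B,B'$ be balls of radius at most $1/2$ with $\operatorname{dist}(B,\pm B')\ge A/\ell$, where $A\ge1$. Then $|\mathbb EX(x,y)X(x',y')|\lesssim A^{-1/2}$ for $x,y\in B$ and $x',y'\in B'$.*

*Proof.* (i) By rotation invariance, the left side does not depend on $x$. Its integral is $\lesssim\mathbb E\|g_\ell\|_{H^j}^2\lesssim\ell^{2j}$.

(ii) We use Sonin's function $E=\varphi_\ell^2+\varphi_\ell'^2/\Lambda_\ell$. By (7), $E(0)=1$ and $E'=-2(d-2)\Lambda_\ell^{-1}\cot\theta\,\varphi_\ell'^2$. For $u\le1/(2\ell)$, Bernstein's inequality gives $P_{\ell-1,d+2}(\cos u)\ge1/2$, and hence $|\varphi_\ell'(u)|\gtrsim\ell^2u$. Therefore, with $\theta=|x-y|\le\pi/2$,
$$
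\mathbb E|g_\ell(x)-g_\ell(y)|^2=2(1-\varphi_\ell(\theta))\ge1-E(\theta)=\frac{2(d-2)}{\Lambda_\ell}\int_0^\theta\cot u\,\varphi_\ell'(u)^2\,du\gtrsim\min\{1,\ell\theta\}^2 .
$$

(iii) Write $P=P_{\ell,d}$. By (7), $|P^{(j)}(\cos\theta)|\lesssim\ell^{2j}(\ell\sin\theta)^{-j-(d-2)/2}$ for $j\le2$. Let $w\in B$, $w'\in B'$ and $\theta=|w-w'|$, so that $\ell\sin\theta\gtrsim A$. The gradient of $P(w^\top w')$ in either variable has norm $|P'|\sin\theta$. The mixed second derivative has norm at most $|P''|\sin^2\theta+|P'|$.

Consider the quantities $g_\ell(w)$ and $\ell^{-1}\partial_vg_\ell(w)$, where $v$ is a unit tangent vector. By these bounds, each such quantity in $B$ has covariance $O(A^{-1/2})$ with each such quantity in $B'$. If $\ell|x-y|\ge1$, then $X(x,y)$ is a difference of two of them. Otherwise, it is an average of them along the geodesic from $y$ to $x$, which stays in $B$. The same holds for $X(x',y')$. ∎

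### A.3 A cover adapted to the critical radius

If $B(x,r)$ is active and $r+|x-x'|\le r'\le1$, then $B(x',r')$ is active, because the domain in (4) grows and the right side shrinks. A ball of radius at most $1/\ell$ is inactive, as one sees by taking $z$ to be its center. Hence $r(\cdot)$ is $1$-Lipschitz with values in $[1/\ell,1]$.

Choose a maximal family of disjoint balls $B(w_i,r_i/20)$, where $r_i=r(w_i)$. The family is finite. For every $x$, there is an $i$ with
$$
|x-w_i|<\frac{r(x)+r_i}{20}\le\frac{2r_i+|x-w_i|}{20},
$$
so the balls $B(w_i,r_i/8)$ cover $\mathbb S$. On $B_i=B(w_i,r_i/2)$, we have $r_i/2\le r(\cdot)\le3r_i/2$. Comparing volumes shows that the $B_i$ have bounded overlap. Consequently,
$$
\Psi_\ell(t)\asymp\sum_i1/r_i. \tag{8}
$$
There is also a smooth partition of unity $\{\phi_i\}$ with $\phi_i\ge0$, $\operatorname{supp}\phi_i\subset B_i$ and $|\nabla^j\phi_i|\lesssim r_i^{-j}$ for $j\le d$.

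## B The convergence rates can be reversed

*Proof of Theorem 1.* Constants in this proof may depend on $L$. Fix $e\in\mathbb S$. Let $\sigma_\theta$ be the uniform probability measure on $\Sigma_\theta=\{x:|x-e|=\theta\}$, and set
$$
\mu=\epsilon\,\delta_e+(1-\epsilon)\sigma_\theta .
$$
Let $\alpha(\theta)$ be the value of $K$ at distance $\theta$, and let $\beta(\theta)=\iint K\,d\sigma_\theta\,d\sigma_\theta>0$.

The functions that are constant on $\Sigma_\theta$ form a two-dimensional invariant subspace $Z$ of $\mathcal L_\mu$. In the coordinates (value at $e$, value on $\Sigma_\theta$), the operator acts on $Z$ as
$$
\begin{pmatrix}\epsilon/2&(1-\epsilon)\alpha\\ \epsilon\alpha&(1-\epsilon)\beta\end{pmatrix}.
$$
The mean of $g_\ell$ over $\Sigma_\theta$ is $\varphi_\ell(\theta)g_\ell(e)$. Thus the orthogonal projection of $g_\ell$ onto $Z$ is $g_\ell(e)\,(1,\varphi_\ell(\theta))$.

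*Choosing the radius.* The vector $(1,\varphi_L)$ is an eigenvector exactly when
$$
(1-\epsilon)\,\varphi_L\,(\alpha\varphi_L-\beta)=\epsilon\,(\alpha-\varphi_L/2). \tag{9}
$$
As $\theta\to0$,
$$
\alpha=\frac12-\frac\theta{2\pi}+O(\theta^2),\qquad\beta=\frac12-\frac{m\theta}{2\pi}+O(\theta^2),\qquad\varphi_L=1+O(\theta^2).
$$
Here $m=\mathbb E\|u-v\|_2$ for independent uniform $u,v\in\mathbb S^{d-2}$. Since $d\ge3$, we have $m>\mathbb E\|u-v\|_2^2/2=1$. So $\alpha\varphi_L-\beta$ is positive for small $\theta$. It is negative at the first zero $\theta_1\le\pi/2$ of $\varphi_L$.

Fix $0<\theta_-<\theta_+<\theta_1$ at which $\alpha\varphi_L-\beta$ has opposite signs. For all small $\epsilon$, the intermediate value theorem gives a solution $\theta\in[\theta_-,\theta_+]$ of (9). We use this $\theta$.

*Degree $L$.* The eigenvalue of $(1,\varphi_L)$ is $\epsilon/2+(1-\epsilon)\alpha\varphi_L$, which is bounded below independently of $\epsilon$. The rest of $g_L$ vanishes at $e$. On $\Sigma_\theta\cong\mathbb S^{d-2}$, it is a sum of harmonics of degrees $j=1,\dots,L$.

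By the Funk–Hecke formula, these are eigenfunctions of $\mathcal L_\mu$ with eigenvalues $(1-\epsilon)\kappa_j(\theta)$, where $\kappa_j$ is continuous. Since all $\lambda_\ell>0$, we have $\iint K\,d\omega\,d\omega>0$ for every nonzero signed measure $\omega$. Hence each $\kappa_j$ is positive, and it is bounded below on $[\theta_-,\theta_+]$. This proves the bound on $R_L$.

*Degrees $\ell<L$.* Let $W=\sin^{d-2}\theta\,(\varphi_\ell'\varphi_L-\varphi_L'\varphi_\ell)$. By (7),
$$
W(0)=0,\qquad W'=(\Lambda_L-\Lambda_\ell)\sin^{d-2}\theta\,\varphi_\ell\varphi_L .
$$
So $\varphi_\ell/\varphi_L$ increases strictly from $1$ as long as both functions are positive. It follows that $\varphi_\ell>\varphi_L$ on $(0,\theta_1)$, with a uniform gap on $[\theta_-,\theta_+]$.

The vector $(1,0)$ has Rayleigh quotient $\epsilon/2$. The eigenvector in $Z$ orthogonal to $(1,\varphi_L)$ therefore has eigenvalue at most $\epsilon/2$. The component of $(1,\varphi_\ell)$ along this eigenvector has squared norm
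$$
\frac{\epsilon(1-\epsilon)(\varphi_\ell-\varphi_L)^2}{\epsilon+(1-\epsilon)\varphi_L^2}\ge b\,\epsilon .
$$
Since $\mathbb E\,g_\ell(e)^2=1$, the bound on $R_\ell$ follows. ∎

## C The upper bound on the training error

**Lemma 3.** *If finitely many smooth functions $u_i$ have supports with bounded overlap, then for any $s_i\in(0,1]$,*
$$
\Big\|\sum_iu_i\Big\|_{H^{d/2}}^2\lesssim\sum_ib_i,\qquad b_i=s_i^{-d}\|u_i\|_{L^2}^2+s_i^d\|u_i\|_{H^d}^2 .
$$

*Proof.* Let $F_j$ and $\beta_j$ be the sums of the $u_i$ and the $b_i$ over the indices with $2^{-j-1}<s_i\le2^{-j}$. The $H^d$ norm is equivalent to the sum of the $L^2$ norms of the derivatives of order at most $d$. Bounded overlap therefore gives $\|F_j\|_{L^2}^2\lesssim2^{-jd}\beta_j$ and $\|F_j\|_{H^d}^2\lesssim2^{jd}\beta_j$. For $j\le j'$,
$$
|\langle F_j,F_{j'}\rangle_{H^{d/2}}|\le\|F_j\|_{H^d}\|F_{j'}\|_{L^2}\lesssim2^{-(j'-j)d/2}\sqrt{\beta_j\beta_{j'}} .
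$$
Summing over $j$ and $j'$ proves the claim. ∎

**Proposition 1.** *Let $L\ge\ell\ge1$. Let $g$ be a random or deterministic smooth function with $\mathbb E|\nabla^jg(x)|^2\lesssim L^{2j}$ for all $x$ and $0\le j\le d$. Then $\mathbb EJ(g)\lesssim(L/\ell)^d\,\Psi_\ell(t)$.*

*Proof.* The hypothesis implies
$$
\mathbb E|g(x)-g(z)|^2\lesssim\min\{1,L|x-z|\}^2\le(L/\ell)^2\delta(x,z)^2. \tag{10}
$$
Each ball $B_i$ from Appendix A.3 is inactive. Hence there is a point $z_i$ with
$$
\int_{B_i\setminus B(z_i,\rho_i)}\delta(y,z_i)^2\,d\nu(y)<\frac2{r_i},\qquad\text{where }\rho_i=\frac2{\ell^2r_i}\le\frac2\ell\le2r_i. \tag{11}
$$
Let $0\le\chi_i\le1$ be a smooth function that equals $1$ on $B(z_i,\rho_i)$, is supported in $B(z_i,3\rho_i/2)$, and satisfies $|\nabla^j\chi_i|\lesssim\rho_i^{-j}$ for $j\le d$. Define
$$
f=\sum_ig(z_i)\phi_i+\sum_iu_i,\qquad u_i=\phi_i\chi_i\,(g-g(z_i)).
$$

We have $g-f=\sum_i\phi_i(1-\chi_i)(g-g(z_i))$. Convexity, (10) and (11) give
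$$
\mathbb E\int|g-f|^2\,d\nu\lesssim(L/\ell)^2\sum_i1/r_i .
$$

By Lemma 3 with $s_i=r_i$, the first sum in $f$ has expected squared $H^{d/2}$ norm $\lesssim\sum_i1/r_i$.

For the second sum, take $s_i=\min\{\rho_i,1/L\}$. On the support of $\chi_i$,
$$
\mathbb E|\nabla^j(g-g(z_i))|^2\lesssim(Ls_i)^2s_i^{-2j}\qquad(0\le j\le d).
$$
For $j=0$, this follows from (10). For $j\ge1$, it follows from $Ls_i\le1$. Since $s_i\le\rho_i\le2r_i$, the product rule gives the same bound for $\mathbb E|\nabla^ju_i|^2$. The support of $u_i$ has volume $\lesssim\rho_i^{d-1}$, so
$$
\mathbb E\,b_i\lesssim(Ls_i)^2s_i^{-d}\rho_i^{d-1}=L^2\rho_i\,(\rho_i/s_i)^{d-2}\lesssim(L/\ell)^d/r_i .
$$
Here we used $L^2\rho_i=2(L/\ell)^2/r_i$ and $\rho_i/s_i\le2L/\ell$. Lemma 3 and (8) finish the proof. ∎

## D The lower bound on the training error

### D.1 The cost of one active ball

**Lemma 4.** *Let $B$ be an active ball of radius $r$. There is a probability measure $\pi_B$ on pairs of distinct points of $B$ such that, for all continuous $u$ and $h$,*
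$$
\frac1r\int\frac{|u(x)-u(y)|^2}{\delta(x,y)^2}\,d\pi_B(x,y)\le4[h]_B^2+4\int_B|u-h|^2\,d\nu .
$$

*Proof.* On $B\times B$, set
$$
d\pi_B=Q^{-1}\,\delta(x,y)^2\,\mathbf 1_{\{|x-y|\ge1/(\ell^2r)\}}\,d\nu(x)\,d\nu(y),
$$
where $Q$ is the normalizing constant. Integrating (4) over $z\in B$ gives $Q\ge\nu(B)/r>0$.

For $\pi_B$-almost every pair,
$$
\frac{|x-y|}{\delta(x,y)^2}=\max\Big\{|x-y|,\frac1{\ell^2|x-y|}\Big\}\le2r .
$$
So the left side of the claim, with $h$ in place of $u$, is at most $2[h]_B^2$. With $v=u-h$ in place of $u$, it is at most
$$
\frac1{\nu(B)}\iint_{B\times B}|v(x)-v(y)|^2\,d\nu\,d\nu\le2\int_Bv^2\,d\nu .
$$
Combine the two bounds using $(a+b)^2\le2a^2+2b^2$. ∎

### D.2 Grouping the balls

For $d\ge3$, the sum of $[f]_B^2$ over disjoint balls is not controlled by $\|f\|_{H^{d/2}}^2$, even for linear $f$. Subtracting a polynomial on each ball repairs this, as in Dorronsoro (1985). We need the stronger statement that one polynomial can be shared by $M$ balls, however the balls are placed.

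**Lemma 5.** *Let $M\ge1$, and let $\mathcal B$ be a finite family of disjoint balls with radii in $\{2^{-j}:j\ge1\}$. One can form disjoint groups $\Gamma\subset\mathcal B$, each consisting of $M$ balls of equal radius, with two properties. Fewer than $M$ balls of each radius are left over. For every $f\in H^{d/2}$, there are $p_\Gamma\in\Pi_d$ with*
$$
\sum_\Gamma\sum_{B\in\Gamma}[f-p_\Gamma]_B^2\lesssim M\|f\|_{H^{d/2}}^2 .
$$

*Proof.* In this proof, $j$ and $k$ index dyadic scales.

*Step 1: the groups.* We build a tree. Level $0$ is a single root $q$, with $U_q=\mathbb S$. For $j\ge1$, level $j$ is a maximal $2^{-j}$-separated set, and $U_q=B(q,2^{1-j})$ for its nodes $q$. The parent $\hat q$ of $q$ is a nearest node of the previous level. Then $U_q\subset U_{\hat q}$, and each node has $O(1)$ children. The sets $U_q$ of one level cover $\mathbb S$ with bounded overlap.

Attach each ball of radius $2^{-j}$ to a node $q$ of level $j$ nearest to its center. The ball lies in $U_q$, and each node receives $O(1)$ balls. For each $j$, list these balls in the order in which a depth-first traversal visits their nodes. Cut the list into consecutive groups of $M$.

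The balls attached at or below a given node occupy an interval of each list. Say that a node *splits* a group if some, but not all, of the balls of the group are attached at or below it. Then

$$
\text{each node splits at most two groups of each radius.} \tag{12}
$$

*Step 2: local polynomials.* Let $f_k$ be the projection of $f$ onto the degrees $\ell'$ with $2^k\le1+\ell'<2^{k+1}$. Put $a_k=\|f_k\|_{H^{d/2}}$ and $F_j=\sum_{k\le j}f_k$. At level $j$, the rescaled Sobolev inequality reads
$$
\|h\|_{L^\infty(U_q)}^2\lesssim2^{j(d-1)}\sum_{m\le d}2^{-2jm}\|\nabla^mh\|_{L^2(U_q)}^2 .
$$
Also, $\|\nabla^mf_k\|_{L^2}\lesssim2^{k(m-d/2)}a_k$ for $m\le2d+1$. By bounded overlap, for $j\ge k$ and $0\le i\le d+1$,
$$
\sum_{q\text{ of level }j}\|\nabla^if_k\|_{L^\infty(U_q)}^2\lesssim2^{(j-k)(d-1)}\,2^{(2i-1)k}\,a_k^2. \tag{13}
$$

For $q$ of level $j\ge1$, let $p_q$ be the Taylor polynomial of degree $d$ of $F_j$ at $q$. We use the coordinates given by orthogonal projection onto the tangent plane at $q$. These are linear functions, so $p_q\in\Pi_d$. At the root, let $p_q$ be the constant $f_0$. Define
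$$
e_q=2^{-j/2}\Big(\|\nabla(F_j-p_q)\|_{L^\infty(U_q)}+\|\nabla f_j\|_{L^\infty(U_q)}\Big).
$$
By Taylor's theorem, the first norm is $\lesssim2^{-jd}\sum_{i\le d+1}\|\nabla^iF_j\|_{L^\infty(U_q)}$. Hence (13) gives
$$
\Big(\sum_{q\text{ of level }j}e_q^2\Big)^{1/2}\lesssim\sum_{k\le j}2^{-(j-k)(d/2+1)}a_k .
$$
By Young's convolution inequality,
$$
\sum_qe_q^2\lesssim\|f\|_{H^{d/2}}^2. \tag{14}
$$
For $q$ of level $k\ge1$, we have $p_q-p_{\hat q}=(p_q-F_k)+f_k+(F_{k-1}-p_{\hat q})$. Therefore
$$
\|\nabla(p_q-p_{\hat q})\|_{L^\infty(U_q)}\le2^{k/2}(e_q+e_{\hat q}). \tag{15}
$$

*Step 3: low frequencies.* Let $p_\Gamma$ be the polynomial at the deepest common ancestor of the nodes of $\Gamma$, where a node counts as its own ancestor. Let $k_0$ be its level. For $B\in\Gamma$ of radius $2^{-j}$, let $q_{k_0},\dots,q_j$ be the path from that ancestor to the node of $B$.

We have $[h]_B\lesssim2^{-j/2}\|\nabla h\|_{L^\infty(B)}$. Telescoping along the path, and using (15) and the Cauchy–Schwarz inequality, gives
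$$
[F_j-p_\Gamma]_B^2\lesssim e_{q_j}^2+\sum_{k_0<k\le j}2^{(k-j)/2}(e_{q_k}+e_{q_{k-1}})^2 .
$$
Every $q_k$ with $k>k_0$ splits $\Gamma$. By (12), a given node plays this role for at most $2M$ balls of each radius $2^{-j}$. The factors $2^{(k-j)/2}$ are summable over $j\ge k$. By (14), the sum of the left side over all grouped balls is $\lesssim M\|f\|_{H^{d/2}}^2$.

*Step 4: high frequencies.* For $B$ of radius $2^{-j}$ and $k>j$, put
$$
b_{k,B}=2^{k/2}\|f_k\|_{L^\infty(B)}+2^{-k/2}\|\nabla f_k\|_{L^\infty(B)} .
$$
For $x,y\in B$,
$$
|f_k(x)-f_k(y)|\le b_{k,B}\min\{2^{1-k/2},\,2^{k/2}|x-y|\}.
$$
The sum of these minima over $k$ is $\lesssim|x-y|^{1/2}$. Thus $[f-F_j]_B^2\lesssim\sup_{k>j}b_{k,B}^2\le\sum_{k>j}b_{k,B}^2$.

Fix $k$. A set $U_q$ of level $k$ meets only $O(1)$ disjoint balls of radius greater than $2^{-k}$, because each of them contains a ball of radius $2^{-k}$ within distance $O(2^{-k})$ of $q$. By (13) with $j=k$, the sum of $b_{k,B}^2$ over all balls in $\mathcal B$ of radius greater than $2^{-k}$ is $\lesssim a_k^2$. Summing over $k$ and adding Step 3 proves the lemma. ∎

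### D.3 Adding up the costs

**Proposition 2.** *For $\ell\ge1$ and $t\ge1$, we have $\mathbb EJ(g_\ell)\gtrsim\Psi_\ell(t)$.*

*Proof.* Let $M=\dim\Pi_d$. By Lemma 2(ii), Lemma 2(iii) and Gershgorin's theorem, there are $A=A(d)\ge1$ and $c_0=c_0(d)>0$ with the following property. Take $M$ balls of radius at most $1/2$, any two of which satisfy $\operatorname{dist}(B,\pm B')\ge A/\ell$. Choose distinct points $x_B,y_B$ in each ball. Then
$$
\operatorname{Cov}\big((X(x_B,y_B))_B\big)\succeq c_0I. \tag{16}
$$

*Selecting separated balls.* In (8), the indices with $r_i\ge1/4$ contribute $O(1)$. For each other index, let $\tilde r_i$ be the power of two in $(r_i,2r_i]$. Then $B(w_i,\tilde r_i)$ is active and $\tilde r_i>1/\ell$.

Go through these indices in increasing order of $r_i$. Keep $i$ if $w_i$ has distance at least $(A+2)\tilde r_i$ from both $w_{i'}$ and $-w_{i'}$ for every previously kept $i'$. The kept balls form a disjoint family $\mathcal B$ with the separation required for (16).

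Since the balls $B(w_i,r_i/20)$ are disjoint, a kept index $i'$ excludes only $O(1)$ indices with any given value of $\tilde r_i\ge\tilde r_{i'}$. Summing a geometric series gives
$$
\Psi_\ell(t)\lesssim1+\sum_{B\in\mathcal B}1/r_B, \tag{17}
$$
where $r_B$ is the radius of $B$. We now group $\mathcal B$ by Lemma 5. The groups do not depend on $g_\ell$.

*Grouped balls.* Let $\Gamma$ be a group of radius $r$. Given pairs $(x_B,y_B)_{B\in\Gamma}$, define
$$
\Delta u=\Big(\frac{u(x_B)-u(y_B)}{\delta(x_B,y_B)}\Big)_{B\in\Gamma}\in\mathbb R^M,\qquad D_\Gamma=\frac1r\int\operatorname{dist}(\Delta g_\ell,\Delta\Pi_d)^2\prod_{B\in\Gamma}d\pi_B .
$$
Since $\Delta$ annihilates constants, $\Delta\Pi_d$ is a proper subspace of $\mathbb R^M$. For fixed pairs, apply (16) to a unit vector orthogonal to this subspace. This gives $\mathbb E D_\Gamma\ge c_0/r$.

Now fix a realization of $g_\ell$ and any $f\in H^{d/2}$, and take the polynomials $p_\Gamma$ from Lemma 5. The distance in $D_\Gamma$ is at most $\|\Delta(g_\ell-p_\Gamma)\|_2$. Lemma 4, with $u=g_\ell-p_\Gamma$ and $h=f-p_\Gamma$, yields
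$$
D_\Gamma\le4\sum_{B\in\Gamma}\Big([f-p_\Gamma]_B^2+\int_B|g_\ell-f|^2\,d\nu\Big).
$$
Sum over $\Gamma$, using Lemma 5 and the disjointness of the balls, and then minimize over $f$. We obtain $\sum_\Gamma D_\Gamma\lesssim J(g_\ell)$. Taking expectations shows that the grouped balls contribute $\lesssim\mathbb EJ(g_\ell)$ to (17).

*Leftover balls.* These contribute at most $2M/r_{B}$, where $B$ is the smallest of them. Lemma 2(ii), Lemma 4 with $u=g_\ell$ and $h=f$, and (6) give $1/r_B\lesssim\mathbb EJ(g_\ell)$.

*The constant term.* Since $t\ge1$, every $f$ satisfies
$$
\int g_\ell^2\,d\mu\le2\int|g_\ell-f|^2\,d\nu+2\|f\|_{L^\infty}^2 .
$$
The left side has expectation $1$, so (6) gives $1\lesssim\mathbb EJ(g_\ell)$. ∎

## E The theory of frequency biasing with a general data distribution

### E.1 The formula and the comparison

*Proof of Theorem 2.* Combine Lemma 1, Lemma 2(i), Proposition 1 with $L=\ell$, and Proposition 2. ∎

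*Proof of Theorem 3.* If $t<1$, then Lemma 1 gives $T_g(t)\asymp t\|g\|_{L^2(\mu)}^2$, and all claims follow. Let $t\ge1$. Applying Proposition 1 to $g_L$ gives
$$
T_L(t)\lesssim(L/\ell)^d\,\Psi_\ell(t)\asymp(L/\ell)^d\,T_\ell(t).
$$
Next, apply Proposition 1 with both of its parameters equal to $L$. Its hypothesis holds for $g_\ell$ by Lemma 2(i). It also holds for any $g\in\Pi_L$ with $\|g\|_{L^\infty}\le1$, by the Bernstein inequality $\|\nabla^jg\|_{L^\infty}\lesssim L^j\|g\|_{L^\infty}$ (Dai & Xu, 2013, §4.2). Hence $T_\ell(t)$ and $T_g(t)$ are both $\lesssim\Psi_L(t)\asymp T_L(t)$. ∎

*Proof of Corollary 1.* Let $k=\lceil k_L(\epsilon)/\epsilon\rceil$. The losses are nonincreasing and at most $1$. By (5),
$$
kR_\ell(k)\le\sum_{j<k}R_\ell(j)\le c^{-1}\sum_{j<k}R_L(j)\le c^{-1}\big(k_L(\epsilon)+\epsilon k\big)\le2c^{-1}\epsilon k .
$$
So we may take $C'=2/c$. ∎

### E.2 The attainable exponents

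*Proof of Theorem 4.* Constants in this proof may depend on $\mu$. Let $F$ be the support of $\mu$. If $r(x)<u\le1$, then $B(x,u)$ is active. We also use
$$
\Psi_\ell(t)\lesssim1+\sum_{u=1,\frac12,\frac14,\dots}u^{-d}\operatorname{vol}\{x:r(x)<u\}. \tag{18}
$$

*Existence.* A point mass has exponent $0$. For $1<\gamma\le d$, put $a=\gamma-1$. Choose $\mu$ with $\mu(B(x,u))\asymp u^a$ for all $x\in F$ and $u\le\pi$. For $a<d-1$, one can take the natural measure on a self-similar Cantor set of dimension $a$ in a chart. For $a=d-1$, take the uniform measure. The $u$-neighborhood of $F$ has volume $\asymp u^{d-1-a}$.

Let $r_*=\max\{1/\ell,t^{-1/\gamma}\}$. An active ball of radius $u$ meets $F$ and satisfies $u>1/\ell$ and $tu^a\gtrsim1/u$. Thus $u\gtrsim r_*$, and (18) gives $\Psi_\ell(t)\lesssim r_*^{-\gamma}$.

Conversely, let $A'$ be a large constant and suppose $A'r_*\le1/2$. For $x\in F$ and any $z$, the set $B(x,A'r_*)\setminus B(z,1/\ell)$ has measure at least $r_*^a$. This set lies in the domain of the integral (4), and the integrand equals $1$ on it. Since $tr_*^a\ge1/r_*$, the ball $B(x,A'r_*)$ is active.

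Hence $r(\cdot)\le2A'r_*$ on the $r_*$-neighborhood of $F$. This bound is trivial if $A'r_*>1/2$. It follows that $\Psi_\ell(t)\asymp r_*^{-\gamma}=\min\{t,\ell^\gamma\}$, and Theorem 2 shows that $\mu$ has exponent $\gamma$.

*Exponents outside $\{0\}\cup[1,d]$.* Suppose that $\mu$ has exponent $\gamma$. Theorem 3 with $\ell=1$ gives $0\le\gamma\le d$. If $F$ is finite, then $\mathcal L_\mu$ is invertible, so $T_\ell(t)$ is bounded and $\gamma=0$. Assume from now on that $F$ is infinite.

For a power of two $s$, let $F_s$ be the set of $x\in F$ for which some $x'\in F$ satisfies $s\le|x-x'|<2s$. Let $s\le1/8$, $\ell=1/s$ and $x\in F_s$. Every $z$ has distance at least $s/4$ from one of the balls $B(x,s/4)$ and $B(x',s/4)$, and both balls have positive measure. Thus $B(x,4s)$ is active for all large $t$, and then $r(\cdot)\le5s$ on $B(x,s)$.

If $F_s$ contains $N$ points that are $2s$-separated, then Theorem 2 gives
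$$
N/s\lesssim\sup_tT_{1/s}(t)\lesssim s^{-\gamma}. \tag{19}
$$
Since $F$ is infinite, $F_s$ is nonempty for arbitrarily small $s$. Therefore $\gamma\ge1$.

*The exponent $1$.* Suppose that $\gamma=1$. By (19), each $F_s$ is covered by $O(1)$ balls of radius $2s$; for $s>1/8$, this is trivial. Let $\ell\to\infty$, with $t\in[\ell,2\ell]$.

An active ball $B(x,u)$ contains a point $y\in F$. Taking $z=y$ in (4) shows that it contains a second point of $F$ at distance at least $1/(\ell^2u)$ from $y$. So the ball meets $F_s$ for one of the $O(\log(2\ell u))$ powers of two in $(1/(2\ell^2u),2u)$. Consequently, for $1/\ell\le u\le1$,
$$
\operatorname{vol}\{x:r(x)<u\}\lesssim u^{d-1}\log(2\ell u). \tag{20}
$$

Next, let $\omega(u)=\sup_x\inf_z\mu(B(x,u)\setminus\{z\})$. Every point has punctured neighborhoods of arbitrarily small measure, so compactness gives $\omega(u)\to0$ as $u\to0$. By (4), an active ball of radius $u$ satisfies $2\ell u\,\omega(u)\ge1$. Hence $v_\ell=\ell\min_xr(x)$ tends to infinity.

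Only the terms with $u>v_\ell/\ell$ contribute to (18). By (20) and Theorem 2,
$$
T_\ell(t)\lesssim1+\ell\,\frac{\log(2v_\ell)}{v_\ell}=o(\ell).
$$
This contradicts $T_\ell(t)\asymp\min\{t,\ell\}=\ell$. ∎
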